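# Breakdown and Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on the breakdown point are usually derived from equivariance. We show that the topology of the parameter space imposes bounds of its own. Consider an identifiable family of densities indexed by a closed connected manifold, continuous in the parameter and with an integrable envelope. There is a sharp contamination level $\varepsilon^\circ\in(0,1/2]$. Below it, some Fisher consistent functional is weakly continuous and can be estimated uniformly over the contamination neighborhoods. Above it, every estimator that is roughly centered at the model has, at every sample size, variance at least a fixed constant at some contaminated distribution. We characterize $\varepsilon^\circ$ by a retraction problem and, for smooth models, bound it in terms of the Fisher information volume. On a noncompact parameter space with nontrivial mod 2 homology, the same obstruction bounds the ordinary breakdown point of every continuous Fisher consistent functional by $1/2$ at some parameter value.

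For models without nuisance parameters we compute $\varepsilon^\circ$ in every dimension in four cases: monotone direction models; Gaussian index models for a real or complex axis, with no shape condition on the link; bipolar Watson models; and frames, rotations and subspaces observed in spherical unimodal noise. In the first three we also find the exact minimax bias below $\varepsilon^\circ$. For the leading principal component of a spiked normal distribution with eigenvalue ratio $\rho$, we obtain $\varepsilon^\circ=1-\pi/(4\arctan\sqrt\rho)$. The same value holds for equally spiked subspaces of any dimension when $\rho\ge100$.

*MSC 2020 subject classifications.* Primary 62F35; secondary 62H11, 62R30.

*Key words and phrases.* Brascamp–Lieb inequality, breakdown function, breakdown point, directional data, filling radius, principal components, qualitative robustness.

## 1. Introduction

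An equivariant location estimate can be carried to infinity by half of the data. He and Simpson (1992) asked what takes the place of this bound when the parameter is a direction, so that there is no infinity. Counting a reversal of direction as breakdown, they obtained the bound $1-(2q_0)^{-1}$, where $q_0$ is the probability of the hemisphere around the true direction. Their bound applies to estimates that are Fisher consistent over a nonparametric class of rotationally symmetric laws, and they presented it as a partial answer. They also proved that the circular median has the best breakdown slope on the circle.

Davies and Gather (2005) argued that the difficulty is general. They knew of no setting without equivariance in which the best breakdown point of a reasonable class of functionals could be shown to be below 1. In the discussion, Genton and Lucas (2005) suggested looking at consistency and continuity. More recent work on manifolds obtains the bound $1/2$ from isometry equivariance on unbounded spaces [Lee and Jung (2024)], and for principal subspaces a right angle is taken as the definition of breakdown [Hubert, Raymaekers and Rousseeuw (2026)]. Short of breakdown, the standard tool is the two-point lower bound on the bias [Huber (1964), Donoho and Liu (1988), He and Simpson (1993)]. In general it is sharp within a factor of 2. It yields optimal rates for scatter matrices [Chen, Gao and Ren (2018)], and Diakonikolas et al. (2018) come within $\sqrt2$ of it for a normal mean under small contamination.

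This article shows that topology can do the work of equivariance, and it determines the resulting threshold. Hampel (2005) recalls that he conceived the breakdown point as the distance from the model to the nearest pole of a functional. A functional with values in a closed manifold has no poles, but if it is Fisher consistent it must have discontinuities. We ask how far from the model they can be kept. The answer constrains discontinuous and randomized estimators too, because a sampling distribution always depends continuously on the population.

Topological obstructions to averaging go back to Aumann (1944) and Eckmann (1954), and they are familiar in social choice [Chichilnisky and Heal (1983)]. The closest statistical work is that of Ellis (2013). He proves that measures of location on spheres, plane-fitting methods and other procedures have singular data sets, and he bounds the size of the singular set. Hundrieser, Eltzner and Huckemann (2024) give lower bounds for estimating Fréchet means near nonuniqueness, and Chase, Moran and Yehudayoff (2023) use topology to limit replicable learning. Our contribution is to identify the contamination level at which instability becomes unavoidable, to prove that every lower level can be tolerated, and to compute the level.

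Section 2 defines the threshold $\varepsilon^\circ$ from the model alone and states the main result, Theorem 2.1. Section 3 shows that $\varepsilon^\circ\le1/2$ on every closed manifold and that a small Fisher information volume forces a small threshold. It also gives a bound of the kind sought by Davies and Gather, for the ordinary breakdown point of continuous functionals on noncompact spaces with nontrivial mod 2 homology.

Section 4 treats monotone direction models. There $\varepsilon^\circ$ turns out to be the number found by He and Simpson, and the two-point bias bound is exact at every lower level and in every dimension. Section 5 obtains the corresponding results for real and complex axes, including the leading principal component, phase retrieval, rotations of three-space and planar shapes. These rest on a conditional use of the Brascamp–Lieb inequality. Section 6 treats frames and subspaces. The proofs are collected in Section 7.

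Our attainment results assume that the model, including its concentration, is known. The estimators are tuned to the contamination level, and we make no claim about their efficiency or computational cost.

## 2. Generalities: Confusable sets and the topological breakdown point

Let $\{F_\theta,\theta\in\Theta\}$ have densities $f_\theta$ with respect to a $\sigma$-finite measure $\nu$ on a Polish space. Here $\Theta$ is a connected smooth manifold of positive dimension, and $d$ is a metric for its topology. Unless stated otherwise we assume:

(A1) $\Theta$ is compact without boundary, and $\theta\mapsto F_\theta$ is one-to-one.

(A2) $\theta\mapsto f_\theta(x)$ is continuous for each $x$, and $\int\sup_\theta f_\theta\,d\nu<\infty$.

Write $N_\varepsilon(\theta)$ for the set of distributions $(1-\varepsilon)F_\theta+\varepsilon G$ with $G$ arbitrary, and put $N_\varepsilon=\bigcup_\theta N_\varepsilon(\theta)$. For finite $S\subset\Theta$ let
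$$W(S)=\int\max_{\theta\in S}f_\theta\,d\nu ,$$
the normalizing integral of Shtarkov (1987). The neighborhoods $N_\varepsilon(\theta)$, $\theta\in S$, have a common member exactly when $W(S)\le1/(1-\varepsilon)$. We then call $S$ *$\varepsilon$-confusable*. For two points, $W=1+v(\theta,\theta')$, where $v$ is the total variation distance.

Let $\Lambda_\varepsilon$ be the space of probability measures on $\Theta$ with finite $\varepsilon$-confusable support, in the weak topology. This construction resembles the metric thickenings of Adamaszek, Adams and Frick (2018). Write $\Delta_\theta$ for a point mass. An *averaging rule at level $\varepsilon$* is a continuous map $c:\Lambda_\varepsilon\to\Theta$ such that $\theta\mapsto c(\Delta_\theta)$ is homotopic to the identity. The *topological breakdown point* of the model is
$$\varepsilon^\circ=\sup\{\varepsilon\in[0,1):\text{ an averaging rule exists at level }\varepsilon\}.\tag{2.1}$$
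It involves no loss function and no group, and it is invariant under reparameterization.

To speak of means and variances, embed $\Theta$ smoothly in a Euclidean space. Fix $\tau>0$ such that the open $\tau$-neighborhood of $\Theta$ has a continuous retraction $\Pi$ onto $\Theta$. For the unit sphere we may take $\tau=1$. An estimator $T_n$ is any $\Theta$-valued, possibly randomized, function of $n$ independent observations from a common distribution $H$. Their empirical distribution is $H_n$.

**Theorem 2.1.** *Assume* (A1) *and* (A2).

(i) *If $\varepsilon<\varepsilon^\circ$, there is a Fisher consistent functional $T$ that is weakly continuous at every point of $N_\varepsilon$ and satisfies*
$$\sup_{H\in N_\varepsilon}E_H\|T(H_n)-T(H)\|^2\to0 .$$

(ii) *If $\varepsilon>\varepsilon^\circ$, no Fisher consistent functional is continuous on $N_\varepsilon$, even in total variation. Moreover, for every $n$ and every estimator with $\|E_{F_\theta}T_n-\theta\|<\tau$ for all $\theta$, there is an $H\in N_\varepsilon$ with*
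$$E_H\|T_n-E_HT_n\|^2\ge\tau^2 .$$

Thus beyond $\varepsilon^\circ$, two investigators who sample the same contaminated population and use the same method can differ by $\sqrt2\,\tau$ in root mean square, however large their samples are. Below $\varepsilon^\circ$ they can be made to agree in the limit, uniformly over $N_\varepsilon$.

Confusable sets also determine the best possible form of the breakdown function of He and Simpson (1992), taken in the worst case over $\theta$. Let $\operatorname{rad}(S)=\min_t\max_{\theta\in S}d(t,\theta)$ and, with $\inf\emptyset=1$,
$$e(\delta)=\inf\{1-1/W(S):S\text{ finite},\ \operatorname{rad}(S)\ge\delta\}.\tag{2.2}$$

**Proposition 2.1.** *Assume* (A1) *and* (A2). *If $\varepsilon>e(\delta)$, every functional has $d(T(H),\theta)\ge\delta$ for some $\theta$ and some $H\in N_\varepsilon(\theta)$. If $\varepsilon<e(\delta)$, there is a functional with $d(T(H),\theta)\le\delta$ for all such $\theta$ and $H$, and with $P_H\{d(T(H_n),\theta)>\delta\}\to0$ uniformly over them.*

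We call $e$ the *optimal breakdown function*. The two-point bound is what one gets by allowing only pairs in (2.2).

## 3. Upper bounds without equivariance

Call a map $T:N_\varepsilon\to\Theta$ *stable* if it is continuous in total variation and $\theta\mapsto T(F_\theta)$ is homotopic to the identity. Continuous Fisher consistent functionals are stable.

Call a path-connected set $\Gamma\subset\Theta$ *essential* if there is a $j\ge1$ such that $H_i(\Gamma;\mathbb Z_2)=0$ for $0<i<j$ and the map $H_j(\Gamma;\mathbb Z_2)\to H_j(\Theta;\mathbb Z_2)$ is nonzero. The space $\Theta$ is itself essential whenever it has nonzero mod 2 homology in some positive degree, as every closed manifold does. Put
$$v_\Gamma=\sup_{\theta,\theta'\in\Gamma}v(\theta,\theta'),\qquad\varepsilon_\Gamma=\frac{v_\Gamma}{1+v_\Gamma}\le\frac12 .$$
In the next two results, (A1) and (A2) are replaced by continuity of $\theta\mapsto F_\theta$ in total variation.

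**Theorem 3.1.** *If $\Gamma$ is essential, there is no stable map at level $\varepsilon_\Gamma$. If* (A1) *and* (A2) *also hold, then $0<\varepsilon^\circ\le\varepsilon_\Gamma$, and in particular $\varepsilon^\circ\le1/2$.*

On a noncompact space a functional may remain continuous by escaping to infinity. That is breakdown in the usual sense of Hampel (1971).

**Corollary 3.1.** *Let $\Theta$ be noncompact and let $\Gamma$ be essential. Suppose that $T$ is Fisher consistent and is continuous in total variation as a map from all distributions to the one-point compactification of $\Theta$. Then, for some $\theta\in\Gamma$, the finite values of $T$ on $N_{\varepsilon_\Gamma}(\theta)$ lie in no compact subset of $\Theta$. Hence the breakdown point of $T$ at $F_\theta$ is at most $\varepsilon_\Gamma\le1/2$.*

**Example 3.1.** The von Mises family with unknown direction $\mu$ and concentration $\kappa>0$ has parameter space $\mathbb R^p\setminus\{0\}$, $p\ge2$. Each sphere of fixed $\kappa$ is essential. So for every $\kappa$ there is a $\mu$ at which contamination of size $1-(2q_0)^{-1}$ drives the estimated concentration to $0$ or $\infty$, for any $T$ as in the corollary. The corollary also applies to the mixtures $\frac12N(a,I)+\frac12N(b,I)$ with $a\ne b$ in $\mathbb R^p$, $p\ge2$. Their parameter space is homotopy equivalent to a real projective space, and breakdown means that the fitted means merge or diverge.

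**Remark.** Some topological hypothesis is needed. For a location family on $\mathbb R^p$, take a continuous Fisher consistent functional from Tietze's theorem. Project its value onto the ball of radius $R(\int e^{-\|x\|}dH)$ about the origin, where $R$ is continuous, nonincreasing and large enough to preserve Fisher consistency. The result is bounded on each $N_\varepsilon(\theta)$ with $\varepsilon<1$.

He and Simpson observed that their bound tends to 0 as the data disperse. There is a general version of this fact, with dispersion measured by the total mass of the Jeffreys prior.

**Theorem 3.2.** *Assume* (A1) *and* (A2), *and let $m=\dim\Theta$. Suppose that $\theta\mapsto f_\theta^{1/2}$ is a smooth immersion into $L^2(\nu)$, so that the Fisher information $J$ is a Riemannian metric. Then*
$$\frac{\varepsilon^\circ}{1-\varepsilon^\circ}\le(m+1)\operatorname{FillRad}(\Theta,J)\le C_m\Big(\int_\Theta\sqrt{\det J(\theta)}\,d\theta\Big)^{1/m},$$
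*where $\operatorname{FillRad}$ is the filling radius and $C_m$ depends only on $m$.*

The second inequality is Theorem 1.2.A of Gromov (1983). The bound can be much smaller than that of Theorem 3.1. An example is a long, thin ellipsoidal surface of small area, observed with standard normal noise.

## 4. Directions on the sphere

Let $\Theta$ be the unit sphere of $\mathbb R^p$, $p\ge2$, with angular distance. An observation consists of $x\in\mathbb R^p$ and possibly a response $y$. A *monotone direction model* has densities
$$f_\theta(x,y)=g(x'\theta,y)\tag{4.1}$$
with respect to $\nu_1\otimes\nu_2$, where $\nu_1$ is orthogonally invariant and each $g(\cdot,y)$ is monotone. This includes the von Mises distribution and other rotationally symmetric unimodal laws. It also includes logistic and probit regression with spherical covariates and a coefficient vector of known length. In this section and the next, $v(\alpha)$ is the total variation distance between two members of the model whose parameters are at distance $\alpha$.

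**Theorem 4.1.** *In a monotone direction model satisfying* (A1) *and* (A2),
$$e(\delta)=\frac{v(2\delta)}{1+v(2\delta)}\quad\text{for }0<\delta\le\frac\pi2,\qquad\varepsilon^\circ=e(\pi/2).$$

For unimodal data on the sphere, $v(\pi)=2q_0-1$, so $\varepsilon^\circ=1-(2q_0)^{-1}$. For a smooth unimodal density $f$ on the circle, $e'(0)=2\{f(0)-f(\pi)\}$, the breakdown slope of the circular median. The failure at the threshold has a simple form.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $T_n$ be any estimator with $\theta'E_{F_\theta}T_n>0$ for all $\theta$. Then $E_HT_n=0$ for some $H\in N_{\varepsilon^\circ}$.*

**Remark.** The reversal criterion does not detect this failure. If $\operatorname{rad}(S)$ is close to $\pi$, then $S$ is nearly dense, so $e(\delta)\to1-1/\int\sup_\theta f_\theta\,d\nu$ as $\delta\uparrow\pi$. For the von Mises model this limit tends to 1 as $\kappa\to\infty$. Hence for any $\varepsilon<1$ and large $\kappa$, Proposition 2.1 gives a functional whose bias stays bounded away from $\pi$. It keeps this property when redefined to be Fisher consistent, since $F_{\theta'}\in N_\varepsilon(\theta)$ only if $\kappa\|\theta-\theta'\|\le-\log(1-\varepsilon)$. Corollary 4.1 shows that avoiding reversal in this way does not produce a reproducible estimate.

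## 5. Axes, rotations and shapes

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $\Theta$ be the space of lines in $\mathbb K^p$, $p\ge2$, represented by unit vectors, with $d(\theta,\theta')=\arccos|\langle\theta,\theta'\rangle|$. We consider two classes of models.

(B1) $f_\theta(x,y)=g(|\langle x,\theta\rangle|,y)$ with respect to $\gamma\otimes\nu_2$, where $\gamma$ is the standard Gaussian measure on $\mathbb K^p$.

(B2) $f_\theta(x)=g(|\langle x,\theta\rangle|)$ with respect to the uniform distribution on the unit sphere of $\mathbb K^p$, where $g(t)=\int_{[0,\infty)}t^s\,\zeta(ds)$ for a finite positive measure $\zeta$.

No monotonicity or other shape condition is placed on $g$ in (B1).

**Theorem 5.1.** *In a model of class* (B1) *or* (B2) *satisfying* (A1) *and* (A2),
$$e(\delta)=\frac{v(2\delta)}{1+v(2\delta)}\quad\text{for }0<\delta\le\frac\pi4,\qquad\varepsilon^\circ=e(\pi/4).$$

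Pairwise distances alone cannot give this result. Three coplanar lines at mutual angles of $60^\circ$ have no natural average, although no two of them are orthogonal. The theorem implies that every such configuration, with any number of lines, needs at least as much contamination as an orthogonal pair.

**Example 5.1.** The model $N(0,I+(\rho-1)\theta\theta')$, with $\rho>0$ and $\rho\ne1$, is of class (B1). Put $b=|\rho-1|/(2\sqrt\rho)$. Two of its members at angle $\alpha$ differ only in a plane, where $\Sigma_1^{-1}\Sigma_2$ has determinant 1 and trace $2+4b^2\sin^2\alpha$. A linear map of that plane turns them into $N(0,\operatorname{diag}(w,1/w))$ and $N(0,\operatorname{diag}(1/w,w))$, with $w-1/w=2b\sin\alpha$. Comparing their probabilities of $\{|x_1|>|x_2|\}$ gives
$$v(\alpha)=\frac4\pi\arctan w-1=\frac2\pi\arctan(b\sin\alpha).\tag{5.1}$$
For the leading principal component, $\rho>1$, it follows that in every dimension
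$$\varepsilon^\circ=1-\frac{\pi}{4\arctan\sqrt\rho}.\tag{5.2}$$
An eigenvalue ratio of 3, for instance, gives $\varepsilon^\circ=1/4$. For $\varepsilon<\varepsilon^\circ$ the minimax angular bias is
$$\frac12\arcsin\Big\{\frac1b\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}\Big\}.$$

**Example 5.2.** Class (B1) contains real and complex phase retrieval with a unit signal, Gaussian design and normal errors. Class (B2) contains the Watson densities, proportional to $\exp(\kappa|\langle x,\theta\rangle|^2)$ with $\kappa>0$. For these,
$$\varepsilon^\circ=1-\big[2F_{e_1}\{|x_1|>|x_2|\}\big]^{-1},$$
where $e_1$ is the first coordinate axis. The real case with $p=4$ is the isotropic matrix Fisher model on $SO(3)$ [Prentice (1986)]. The complex case is the model of Mardia and Dryden (1999) for planar shapes.

## 6. Frames and subspaces

Suppose first that $\Theta\subset\mathbb R^N$ is a closed connected submanifold and that we observe $\theta+Z$. Assume that $Z$ has a density $h(\|z\|)$ with $h$ continuous and nonincreasing. Then (A1) and (A2) hold. Let $\tau$ be as in Section 2.

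**Theorem 6.1.** *In this model,*
$$\varepsilon^\circ\ge1-\{2P(Z_1\le\tau)\}^{-1},$$
*with equality if $\Theta$ has an essential subset of Euclidean diameter $2\tau$. In the Frobenius norm, equality holds for*

(a) *orthonormal $k$-frames in $\mathbb R^p$, $1\le k<p$, with $\tau=1$;*

(b) *the rotation group $SO(p)$, $p\ge2$, with $\tau=\sqrt2$;*

(c) *orthogonal projections of rank $k$, $1\le k<p$, in the space of symmetric $p\times p$ matrices, with $\tau=1/\sqrt2$.*

Now let $\Theta$ be the set of $k$-dimensional subspaces of $\mathbb R^p$, $1\le k<p$, with orthogonal projections $P_\theta$. Consider the principal subspace model $F_\theta=N(0,I+(\rho-1)P_\theta)$, $\rho>1$, and let $b$ be as in Example 5.1.

**Theorem 6.2.** *For all $p$, $k$ and $\rho$ as above,*
$$\frac2\pi\arctan\frac b{\sqrt2}\le\frac{\varepsilon^\circ}{1-\varepsilon^\circ}\le\frac2\pi\arctan b .$$
*The upper bound is attained, so that* (5.2) *holds, if $k=1$, if $k=p-1$, or if $\rho\ge100$.*

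The two bounds differ by at most a factor $\sqrt2$. We have not determined the exact value when $2\le k\le p-2$ and $\rho<100$.

## 7. Proofs

Put $\omega_h(x)=\sup\{|f_\theta(x)-f_{\theta'}(x)|:d(\theta,\theta')\le h\}$. Under (A1) and (A2), dominated convergence gives $\int\omega_h\,d\nu\to0$ as $h\to0$. The first lemma passes from estimators to averaging rules, and the second is used to pass back.

**Lemma 7.1.** *If a stable map exists at level $\varepsilon<1$, then $\varepsilon\le\varepsilon^\circ$.*

*Proof.* Let $T$ be stable and let $\varepsilon'<\varepsilon$. Choose $\eta>0$ with
$$(1+\eta)/(1-\varepsilon')+\eta\le1/(1-\varepsilon).$$
Choose $h$ with $\int\omega_h\,d\nu\le\eta$, partition $\Theta$ into $L$ sets of diameter at most $h$, and choose $q\ge1$ with $L^{1/q}\le1+\eta$. For $\lambda\in\Lambda_{\varepsilon'}$ define
$$k_\lambda=L^{1/q}\Big(\int f_\theta^q\,d\lambda(\theta)\Big)^{1/q}+\omega_h .$$
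Then $\int k_\lambda\,d\nu\le1/(1-\varepsilon)$. Some cell of the partition has $\lambda$-measure at least $1/L$, and $k_\lambda\ge f_\theta$ for every $\theta$ in that cell. So the distribution $H_\lambda$ with density proportional to $k_\lambda$ belongs to $N_\varepsilon$. By (A2) and dominated convergence, $\lambda\mapsto H_\lambda$ is continuous in total variation.

For $\lambda=\Delta_\theta$ we have $k_\lambda\ge f_\theta$, so the segment from $H_{\Delta_\theta}$ to $F_\theta$ stays in $N_\varepsilon(\theta)$. Applying $T$ along these segments shows that $\theta\mapsto T(H_{\Delta_\theta})$ is homotopic to the identity. Thus $\lambda\mapsto T(H_\lambda)$ is an averaging rule at level $\varepsilon'$. ∎

**Lemma 7.2.** *Let $0\le\varepsilon<\varepsilon'<1$. There are a continuous statistic $\psi$ with values in some cube $[0,1]^r$, a compact subset $\mathcal Z$ of the cube and a number $\eta>0$, together with sets $S(z)\subset\Theta$ and finitely supported probability measures $\lambda(z)$ on $S(z)$ for $z\in\mathcal Z$, such that:*

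(a) *$\lambda(\cdot)$ is continuous, and $S(\cdot)$ is measurable with finitely many values;*

(b) *every finite subset of $S(z)$ is $\varepsilon'$-confusable;*

(c) *if $H\in N_\varepsilon(\theta)$ and $G$ is a distribution with $\|\int\psi\,dG-\int\psi\,dH\|_\infty\le\eta$, then $z=\int\psi\,dG$ lies in $\mathcal Z$ and $\theta\in S(z)$.*

*Proof.* Choose $h$ with $1/(1-\varepsilon)+\int\omega_h\,d\nu\le1/(1-\varepsilon')$. Cover $\Theta$ by nonempty sets $U_1,\dots,U_L$ of diameter at most $h$. Pick $\theta_j\in U_j$ and put $g_j=\inf_{\theta\in U_j}f_\theta$. Call $A\subset\{1,\dots,L\}$ *bad* if $(1-\varepsilon)\int\max_{j\in A}g_j\,d\nu>1$.

For each bad $A$, partition the sample space according to which $g_j$, $j\in A$, is largest. Approximating the parts from inside by compact sets, we obtain continuous functions $\psi_{A,j}$ with values in $[0,1]$ and disjoint supports such that
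$$\sum_{j\in A}a_{A,j}>1,\qquad a_{A,j}=(1-\varepsilon)\int\psi_{A,j}\,g_j\,d\nu .$$
Choose $\eta>0$ so that all these sums exceed $1+2L\eta$. Let $\psi$ list all the $\psi_{A,j}$, and define
$$w_j(z)=\Big(2\eta-\max_{A\ni j,\ A\text{ bad}}(a_{A,j}-z_{A,j})_+\Big)_+ ,$$
an empty maximum being 0. Let $\mathcal Z$ consist of the $z$ with $\max_jw_j(z)\ge\eta$ and $\sum_{j\in A}z_{A,j}\le1$ for each bad $A$. Put
$$A(z)=\{j:w_j(z)>0\},\qquad S(z)=\bigcup_{j\in A(z)}U_j,\qquad\lambda(z)=\frac{\sum_jw_j(z)\Delta_{\theta_j}}{\sum_jw_j(z)} .$$
Property (a) is clear. If $A=A(z)$ were bad, we would have $\sum_{j\in A}z_{A,j}>\sum_{j\in A}a_{A,j}-2L\eta>1$, which is impossible. Since $f_\theta\le\max_{j\in A(z)}g_j+\omega_h$ for $\theta\in S(z)$, (b) follows.

For (c), choose $j$ with $\theta\in U_j$. Then $\int\psi_{A,j}\,dH\ge a_{A,j}$ for every bad $A\ni j$, so $w_j(z)\ge\eta$. The remaining constraints defining $\mathcal Z$ hold because $G$ is a probability measure. ∎

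**Proof of Theorem 2.1.** (i) Take an averaging rule $c$ at a level $\varepsilon'>\varepsilon$ and apply Lemma 7.2. Extend the coordinates of $\psi$ to a sequence of continuous $[0,1]$-valued functions that separates probability measures. Let $\Psi(H)$ be the sequence of their expectations. Then $\theta\mapsto\Psi(F_\theta)$ is a homeomorphism onto a closed subset of the compact metrizable space $\mathcal Z'=\mathcal Z\times[0,1]^\infty$. Regard $\lambda(\cdot)$ as a function on $\mathcal Z'$.

The map $c\circ\lambda$ is continuous on $\mathcal Z'$. By Lemma 7.2(b) and (c), the measures
$$(1-s)\lambda(\Psi(F_\theta))+s\Delta_\theta,\qquad0\le s\le1,$$
belong to $\Lambda_{\varepsilon'}$. So on the image of the model, $c\circ\lambda$ is homotopic to $\Psi(F_\theta)\mapsto\theta$.

Borsuk's homotopy extension theorem states that a map from a closed subset of a metrizable space into a manifold extends continuously if it is homotopic to a map that does [Hu (1965), Chapter IV]. Hence there is a continuous $t:\mathcal Z'\to\Theta$ with $t(\Psi(F_\theta))=\theta$. Set $T(H)=t(\Psi(H))$ when $\Psi(H)\in\mathcal Z'$, and give $T$ a fixed value otherwise.

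This functional is Fisher consistent. By Lemma 7.2(c), $\Psi$ maps a weak neighborhood of each $H\in N_\varepsilon$ into $\mathcal Z'$, so $T$ is weakly continuous at $H$. Each coordinate of $\Psi(H_n)$ has variance at most $1/(4n)$. The uniform convergence now follows from Lemma 7.2(c), the uniform continuity of $t$ and the boundedness of $\Theta$.

(ii) We may assume $\varepsilon<1$. By Lemma 7.1 there is no stable map at level $\varepsilon$, which gives the first assertion. Suppose that the variance of $T_n$ is below $\tau^2$ throughout $N_\varepsilon$. The mean $\bar T(H)=E_HT_n$ is continuous in total variation, and
$$\operatorname{dist}(\bar T(H),\Theta)^2\le E_H\|T_n-\bar T(H)\|^2<\tau^2 .$$
Hence $\Pi\circ\bar T$ is defined and continuous on $N_\varepsilon$. The homotopy $\Pi\{(1-s)\theta+s\bar T(F_\theta)\}$ shows that it is stable, a contradiction. ∎

**Proof of Proposition 2.1.** If $\varepsilon>e(\delta)$, some $\varepsilon$-confusable $S$ has radius at least $\delta$. At a distribution $H$ common to its neighborhoods, $T(H)$ is at least $\delta$ from a point of $S$.

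If $\varepsilon<\varepsilon'<e(\delta)$, apply Lemma 7.2. Every finite subset of $S(z)$ has radius below $\delta$. By compactness, some point is within $\delta$ of all of $S(z)$. Choose one such point for each of the finitely many sets $S(z)$, and let $T(H)$ be the point corresponding to $z=\int\psi\,dH$, with a fixed value if $z\notin\mathcal Z$. Lemma 7.2(c) gives the bias bound. With Hoeffding's inequality it also bounds the error probability by $2re^{-2n\eta^2}$. ∎

**Proof of Theorem 3.1.** The homological step is the classical argument against symmetric means [cf. Eckmann (1954)]. For $\theta,\theta'\in\Gamma$, let $H_{\theta\theta'}$ have density $\max(f_\theta,f_{\theta'})/\{1+v(\theta,\theta')\}$. This distribution lies in $N_{\varepsilon_\Gamma}(\theta)$, is continuous and symmetric in $(\theta,\theta')$, and equals $F_\theta$ on the diagonal.

If $T$ is stable, then $\sigma(\theta,\theta')=T(H_{\theta\theta'})$ is a continuous symmetric map whose restriction to the diagonal is homotopic to the inclusion $\iota:\Gamma\to\Theta$. Let $j$ be as in the definition of an essential set, and take $a\in H_j(\Gamma;\mathbb Z_2)$ with $\iota_*a\ne0$. Fix $\theta_0\in\Gamma$ and put $i_1(\theta)=(\theta,\theta_0)$ and $i_2(\theta)=(\theta_0,\theta)$. Since $\Gamma$ has no homology in degrees $1,\dots,j-1$, the Künneth formula shows that the diagonal map sends $a$ to $i_{1*}a+i_{2*}a$. As $\sigma i_1=\sigma i_2$,
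$$\iota_*a=2(\sigma i_1)_*a=0,$$
a contradiction.

Under (A1) and (A2), Theorem 2.1(i) now gives $\varepsilon^\circ\le\varepsilon_\Gamma$. By compactness and identifiability, for small $\varepsilon>0$ every $\varepsilon$-confusable set has Euclidean diameter below $\tau$. Then $\lambda\mapsto\Pi(\int\theta\,d\lambda)$ is an averaging rule, so $\varepsilon^\circ>0$. ∎

**Proof of Corollary 3.1.** The preceding argument uses only the values $T(H_{\theta\theta'})$, so one of them is the point at infinity. The segment from $F_\theta$ to that $H_{\theta\theta'}$ lies in $N_{\varepsilon_\Gamma}(\theta)$. On it there is a first point where $T$ is infinite. As this point is approached, $T$ leaves every compact set. ∎

**Proof of Theorem 3.2.** The argument parallels the relation between the filling radius and Vietoris–Rips complexes [Lim, Mémoli and Okutan (2024)]. Let $d_J$ be the Riemannian distance. We have $v(\theta,\theta')\le\|f_\theta^{1/2}-f_{\theta'}^{1/2}\|_2\le d_J(\theta,\theta')/2$. So for any $\theta\in S$,
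$$W(S)\le1+\tfrac12\sum_{\theta'\in S}d_J(\theta,\theta').\tag{7.1}$$

Embed $\Theta$ isometrically in $L^\infty(\Theta)$ by $\theta\mapsto d_J(\theta,\cdot)$, and let $r>\operatorname{FillRad}(\Theta,J)$. By the definition of the filling radius, the mod 2 fundamental class of $\Theta$ vanishes in its open $r$-neighborhood. Triangulate $\Theta$ and glue together the simplices of a bounding singular chain. This gives a compact polyhedron $Y\supset\Theta$ of dimension $m+1$ in which the fundamental class vanishes, and a map $\phi$ from $Y$ to the $r$-neighborhood that extends the embedding.

The open cover of $Y$ by the sets $\{y:\|\phi(y)-\theta\|_\infty<r\}$, $\theta\in\Theta$, has a finite open refinement of multiplicity at most $m+2$. Let $\chi_i$ be a subordinate partition of unity, with associated points $\theta_i$, and put $\lambda(y)=\sum_i\chi_i(y)\Delta_{\theta_i}$. The support of $\lambda(y)$ has at most $m+2$ points, at mutual distances below $2r$. By (7.1), $\lambda(y)\in\Lambda_\varepsilon$, where $\varepsilon/(1-\varepsilon)=(m+1)r$.

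If $y\in\Theta$, the support lies within $r$ of $y$. After adjoining $y$ we still have $W\le1+(m+2)r/2\le1+(m+1)r$. So the restriction of $\lambda$ to $\Theta$ is homotopic in $\Lambda_\varepsilon$ to $\theta\mapsto\Delta_\theta$. An averaging rule $c$ at level $\varepsilon$ would therefore give a map $c\circ\lambda:Y\to\Theta$ whose restriction to $\Theta$ is homotopic to the identity. This is impossible because the fundamental class vanishes in $Y$. Letting $r$ decrease to the filling radius completes the proof. ∎

The next lemma is a classical moment argument in spherical geometry; compare Linhart (1977) and Bezdek and Schneider (2010).

**Lemma 7.3.** *Let $u_1,\dots,u_l$ be unit vectors in $\mathbb R^q$ whose convex hull contains 0, and let $U$ be uniform on the unit sphere. Then $\max_iu_i'U$ is stochastically at least as large as $|u_1'U|$.*

*Proof.* The case $q=1$ is immediate. Let $q\ge2$ and take the $u_i$ distinct. The convex cones $C_i=\{x:u_i'x=\max_ju_j'x\}$ partition the sphere up to null sets. Each $C_i$ contains $u_i$ and lies in $\{u_i'x\ge0\}$.

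For fixed $i$ write $U=u_i\cos\varphi+w\sin\varphi$, where $w\perp u_i$ is a unit vector independent of $\varphi\in[0,\pi]$. Let $G$ be the distribution function of $\varphi$. By convexity, $U\in C_i$ exactly when $\varphi\le\varphi_i(w)$, for some $\varphi_i(w)\le\pi/2$. Since $G(\pi/2)=1/2$, for $\alpha\le\pi/2$ we have
$$P(\varphi\le\alpha,\ U\in C_i\mid w)=\min\{G(\alpha),G(\varphi_i(w))\}\ge2G(\alpha)G(\varphi_i(w)).$$
Integrating over $w$ and summing over $i$ gives
$$P(\max_iu_i'U\ge\cos\alpha)\ge2G(\alpha)=P(|u_1'U|\ge\cos\alpha).\qquad∎$$

**Proof of Theorem 4.1.** We claim that
$$W(S)\ge1+v(2\delta)\quad\text{whenever }\operatorname{rad}(S)\ge\delta,\tag{7.2}$$
for $0<\delta\le\pi/2$. The comparison is made for each fixed $y$. Replacing $x$ by $-x$ if necessary, we may take $g=g(\cdot,y)$ to be nondecreasing.

For the pair $e_1\cos r\pm e_2\sin r$, the larger density is $g(x_1\cos r+|x_2|\sin r)$. Its average over a circle of radius $R$ in the $(x_1,x_2)$-plane is $\pi^{-1}\int_{-r}^{\pi-r}g(R\cos\varphi)\,d\varphi$. This is nondecreasing in $r\in[0,\pi/2]$, because $g(R\cos r)\ge g(-R\cos r)$. Hence $v$ is nondecreasing.

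If $\operatorname{rad}(S)\ge\pi/2$, no open hemisphere contains $S$, so its convex hull contains 0. Lemma 7.3, applied for fixed $\|x\|$, gives $W(S)\ge1+v(\pi)$.

Otherwise let $r=\operatorname{rad}(S)\in[\delta,\pi/2)$, attained at $t$. Write the points of $S$ at distance exactly $r$ from $t$ as
$$\theta_i=t\cos r+u_i\sin r,\qquad u_i\perp t,\quad\|u_i\|=1.\tag{7.3}$$
The convex hull of the $u_i$ contains 0. If it did not, a small move of $t$ in a separating direction would reduce the maximal distance. Apply Lemma 7.3 in $t^\perp$, for fixed $x't$ and $\|x\|$, to get $W(S)\ge1+v(2r)$. This proves (7.2). A pair at distance $2\delta$ has radius $\delta$ and gives equality, so $e(\delta)$ is as stated.

If $\varepsilon<e(\pi/2)$, every $\varepsilon$-confusable set lies in an open hemisphere. The normalized mean of $\lambda$ is then an averaging rule, so $\varepsilon^\circ\ge e(\pi/2)$. Theorem 3.1 with $\Gamma=\Theta$ gives the reverse inequality. ∎

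**Proof of Corollary 4.1.** If $E_HT_n$ never vanished on $N_{\varepsilon^\circ}$, its normalization would be a stable map at level $\varepsilon^\circ=\varepsilon_\Theta$. This contradicts Theorem 3.1. ∎

For axes we use the geometric Brascamp–Lieb inequality [Ball (1989), Barthe (1998)] in the following Gaussian form. Let $X$ be standard Gaussian in $\mathbb K^p$ and let $\xi$ be standard Gaussian in $\mathbb K$. If unit vectors $n_i$ and numbers $c_i\ge0$ satisfy $\sum c_in_in_i^*\preceq I$, then for every Borel set $B\subset\mathbb K$,
$$P\{\langle X,n_i\rangle\in B\text{ for all }i\}\le P(\xi\in B)^{\sum c_i}.\tag{7.4}$$
The usual statement has equality in the matrix condition; one completes the decomposition with further projections and constant functions. In the complex case the projections have real rank 2. Schechtman and Schmuckenschläger (1995) applied this inequality to intersections of slabs. Here we first split off a Gaussian component shared by all the points, which makes the inequality sharp at every radius up to $\pi/4$.

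**Lemma 7.4.** *Let $S$ be a finite set of lines with $\operatorname{rad}(S)\ge\delta$, where $0<\delta\le\pi/4$, and let $\theta_+,\theta_-$ be at distance $2\delta$. For every Borel set $D\subset[0,\infty)$,*
$$P\{|\langle X,\theta\rangle|\in D\text{ for all }\theta\in S\}\le P\{|\langle X,\theta_+\rangle|\in D,\ |\langle X,\theta_-\rangle|\in D\}.$$

*Proof.* Let $Q(\alpha)$ be the probability on the right for a pair at distance $\alpha$. After a choice of phases, the two inner products have the joint law of $\sqrt{\cos\alpha}\,\xi+\sqrt{1-\cos\alpha}\,\xi_\pm$, with $\xi,\xi_+,\xi_-$ independent and standard. In terms of a standard Brownian motion $\beta$ in $\mathbb K$,
$$Q(\alpha)=E\big[P(|\beta_1|\in D\mid\beta_{\cos\alpha})^2\big].\tag{7.5}$$
This is the second moment of a martingale at time $\cos\alpha$, so $Q$ is nonincreasing on $[0,\pi/2]$.

*Case 1: $r=\operatorname{rad}(S)<\pi/4$.* Let $t$ attain the radius. Choose phases so that the points at distance $r$ from $t$ have the form (7.3). Moving $t$ in a direction $h\perp t$ changes $|\langle\theta_i,t\rangle|^2$ at the rate $\sin2r\cdot\operatorname{Re}\langle u_i,h\rangle$. Optimality of $t$ therefore gives probability weights $\lambda_i$ with $\sum\lambda_iu_i=0$. For the unit vectors $n_i=(t+u_i)/\sqrt2$,
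$$\sum2\lambda_in_in_i^*=tt^*+\sum\lambda_iu_iu_i^*\preceq I .$$

Write $X=X_0t+Y$ with $Y\perp t$. Since $\cos^2r=\cos2r+\sin^2r$, we can realize $X_0$ so that
$$X_0\cos r=\sqrt{\cos2r}\,\xi+\xi'\sin r,$$
where $\xi$ and $\xi'$ are standard and $\xi,\xi',Y$ are independent. Then $\tilde X=\xi't+Y$ is standard Gaussian and independent of $\xi$, and
$$\langle X,\theta_i\rangle=\sqrt{\cos2r}\,\xi+\sqrt{1-\cos2r}\,\langle\tilde X,n_i\rangle .$$
Condition on $\xi$ and apply (7.4) to $\tilde X$ with $c_i=2\lambda_i$. By (7.5), the probability in question is at most $Q(2r)\le Q(2\delta)$.

*Case 2: $\operatorname{rad}(S)\ge\pi/4$.* We claim that some probability weights on $S$ satisfy $\sum\lambda_i\theta_i\theta_i^*\preceq I/2$. If not, the minimax theorem gives a positive semidefinite matrix $R$ of trace 1 with $\theta^*R\theta>1/2$ for all $\theta\in S$. Its largest eigenvalue $a$ exceeds $1/2$, and its other eigenvalues are at most $1-a$. If $t$ is the leading unit eigenvector, then for all $\theta\in S$,
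$$0<\theta^*R\theta-\tfrac12\le(2a-1)\big(|\langle\theta,t\rangle|^2-\tfrac12\big).$$
Hence $\operatorname{rad}(S)<\pi/4$, a contradiction. So the weights exist, and (7.4) with $n_i=\theta_i$ and $c_i=2\lambda_i$ bounds the probability by $P(|\xi|\in D)^2=Q(\pi/2)\le Q(2\delta)$. ∎

**Proof of Theorem 5.1.** In class (B1),
$$W(S)=\int\!\!\int_0^\infty\big[1-P\{g(|\langle X,\theta\rangle|,y)\le u\text{ for all }\theta\in S\}\big]\,du\,\nu_2(dy).$$
Lemma 7.4 gives (7.2) for $\delta\le\pi/4$.

For class (B2), take $D=[0,u]$ in the lemma. It follows that for each $s\ge0$,
$$E\max_{\theta\in S}|\langle X,\theta\rangle|^s\ge E\max_\pm|\langle X,\theta_\pm\rangle|^s .$$
Dividing by $E\|X\|^s$ gives the same inequality for the uniform vector $X/\|X\|$. Integrating against $\zeta$ gives (7.2) again.

In both classes a pair gives equality, so $e(\delta)$ is as stated. Applying (7.2) to pairs also shows that $v$ is nondecreasing on $[0,\pi/2]$.

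If $\varepsilon<e(\pi/4)$ and $\lambda\in\Lambda_\varepsilon$, the support of $\lambda$ has radius below $\pi/4$. The matrix $\int\theta\theta^*d\lambda$ then has an eigenvalue above $1/2$, which is simple because the trace is 1. The corresponding eigenline is an averaging rule. Theorem 3.1 with $\Gamma=\Theta$ completes the proof. ∎

**Proof of Theorem 6.1.** Let the smallest Euclidean ball containing $S$ have center $t$ and radius $r>0$. The points of $S$ on its boundary are $t+ru_i$, with 0 in the convex hull of the $u_i$. For fixed $\|x-t\|$, the density $h(\|x-t-ru_i\|)$ is nondecreasing in $u_i'(x-t)$. By Lemma 7.3,
$$W(S)\ge\int\max_\pm h(\|x-t\mp ru_1\|)\,dx=2P(Z_1\le r).$$
So $W(S)<2P(Z_1\le\tau)$ implies $r<\tau$. The mean $z$ of any probability measure $\lambda$ on $S$ satisfies $\int\|\theta-z\|^2d\lambda\le r^2$, and hence $\operatorname{dist}(z,\Theta)<\tau$. Thus $\lambda\mapsto\Pi(z)$ is an averaging rule at every level below the stated bound. Two points at distance $2r$ have $W=2P(Z_1\le r)$, so Theorem 3.1 gives equality when there is an essential set of diameter $2\tau$.

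It remains to exhibit the retractions and the essential sets.

(a) A matrix at distance less than 1 from a frame has full rank, and its polar factor gives a retraction. Fixing the first $k-1$ columns gives a sphere $S^{p-k}$ of diameter 2. It generates the lowest nonzero mod 2 homology of positive degree [Hatcher (2002), Section 3.D].

(b) Write a matrix as $U\operatorname{diag}(s_1,\dots,s_p)V'$ with $U,V\in SO(p)$ and $s_1\ge\dots\ge s_{p-1}\ge|s_p|$. Its squared distance to $SO(p)$ is $\sum(1-s_j)^2$. If this is below 2, then $s_{p-1}+s_p>0$. In that case the nearest rotation $UV'$ is unique, and so it varies continuously. The circle $SO(2)\subset SO(p)$ has diameter $2\sqrt2$ and generates $H_1(SO(p);\mathbb Z_2)$.

(c) A symmetric matrix with eigenvalues $l_1\ge\dots\ge l_p$ has squared distance at least $(1-l_k)^2+l_{k+1}^2$ from $\Theta$. If the distance is below $1/\sqrt2$, then $l_k>l_{k+1}$, and the leading spectral projection gives a retraction. The subspaces lying between a fixed $(k-1)$-space and a fixed $(k+1)$-space containing it form a circle of diameter $\sqrt2$. This circle is essential, because the tautological bundle is not orientable over it. ∎

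**Proof of Theorem 6.2.** Put $V(s)=(2/\pi)\arctan(bs)$. The circle in (c) above has $v_\Gamma=V(1)$ by (5.1), which gives the upper bound. The case $k=1$ is Example 5.1. The case $k=p-1$ reduces to that example, with $1/\rho$ in place of $\rho$, by rescaling and passing to the normal line.

Let $s(\theta,\theta')$ be the operator norm of $P_\theta-P_{\theta'}$, which is the sine of the largest principal angle. Projecting the data onto the corresponding principal plane gives $v(\theta,\theta')\ge V(s(\theta,\theta'))$. For $M=\int P_\theta\,d\lambda$ we have
$$M-M^2=\tfrac12\iint(P_\theta-P_{\theta'})^2\,d\lambda\,d\lambda .$$
Suppose that
$$\iint s^2\,d\lambda\,d\lambda<\tfrac12\quad\text{for all }\lambda\in\Lambda_\varepsilon.\tag{7.6}$$
Then $1/2$ is never an eigenvalue of $M$. Moving $\lambda$ linearly to a point mass in its support shows that exactly $k$ eigenvalues exceed $1/2$. Their eigenspace is an averaging rule. If $\varepsilon/(1-\varepsilon)<V(1/\sqrt2)$, then $s^2<1/2$ for all confusable pairs, so (7.6) holds. This proves the lower bound.

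Now let $\rho\ge100$. Using subscripts for three points, not necessarily distinct, we shall prove that
$$s_{12}+s_{13}+s_{23}\ge2\quad\Longrightarrow\quad W(\{\theta_1,\theta_2,\theta_3\})\ge1+V(1).\tag{7.7}$$
This suffices, by the counting argument of Mantel's theorem on triangle-free graphs. Indeed, let $\varepsilon/(1-\varepsilon)<V(1)$ and $\lambda\in\Lambda_\varepsilon$. All triples in the finite support of $\lambda$ have $s$-perimeter at most some $\ell<2$. With $\bar s(\theta)=\int s(\theta,\cdot)\,d\lambda$, this gives $s(\theta,\theta')+\bar s(\theta)+\bar s(\theta')\le\ell$ on the support. Multiplying by $s(\theta,\theta')$ and integrating,
$$\iint s^2\,d\lambda\,d\lambda\le\int(\ell\bar s-2\bar s^2)\,d\lambda\le\ell^2/8<\tfrac12 ,$$
which is (7.6).

To prove (7.7), order the points so that $s_{12}\ge s_{13}\ge s_{23}=s$. Then
$$s_{12}\ge\max(2/3,\,1-s/2),\qquad s_{13}\ge\max(1/2,\,1-s).$$
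Put $a_{ij}=\int\min(f_i,f_j)=1-v_{ij}$ and $a_0=1-V(1)$. We must show that $W\ge2-a_0$. Since $b\ge4.95$ and $1-V(t)=(2/\pi)\arctan\{1/(bt)\}$,
$$a_{ij}\le0.13/s_{ij},\qquad a_{12}-a_0\le0.13\,(1/s_{12}-1).\tag{7.8}$$
From $\min\{f_1,\max(f_2,f_3)\}\le\min(f_1,f_2)+\min(f_1,f_3)$ we get $W\ge2+v_{23}-a_{12}-a_{13}$. So we are done if
$$v_{23}\ge0.13\,(1/s_{12}-1+1/s_{13}).$$
The right side is always at most $0.325$, and it is below $0.17$ when $s<0.15$. Since $V(0.15)>0.4$, only the case $s<0.15$, $v_{23}<0.17$ remains.

Write $\int\sqrt{f_2f_3}=\cos\varphi$ and $h=\|\sqrt{f_2}-\sqrt{f_3}\|_2=2\sin(\varphi/2)$. Apply the reduction of Example 5.1 in each principal plane of $\theta_2$ and $\theta_3$, and put $\kappa_l=(w_l-1/w_l)/(w_l+1/w_l)$. Then $\cos^2\varphi=\prod(1-\kappa_l^2)$. Under the density $\sqrt{f_2f_3}/\cos\varphi$, the variable $\frac12\log(f_3/f_2)$ has the law of $Y=\sum\kappa_l\xi_l\xi_l'$, with independent standard normal factors. Conditioning on the $\xi_l$ and using Jensen's inequality gives $E|Y|\ge(2/\pi)(\sum\kappa_l^2)^{1/2}\ge(2/\pi)\sin\varphi$. Hence
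$$v_{23}=\cos\varphi\;E|\sinh Y|\ge\frac2\pi\cos\varphi\sin\varphi .$$
Also $1-\cos\varphi\le v_{23}<0.17$, so $\varphi<\pi/4$. The display then gives $\varphi<0.29$. Therefore $h<0.29$ and $v_{23}\ge0.6h$.

Let $B=\{f_1>f_2\}$ and $D=(\sqrt{f_3}-\sqrt{f_2})_+$. Any two subspaces of equal dimension are exchanged by an orthogonal map, so $F_2(B)\le a_{12}/2$ and $\int D^2=h^2/2$. By (7.8), $\sqrt{a_{12}}\le0.375$. The Cauchy–Schwarz inequality gives
$$\int_B(f_3-f_2)_+=\int_B\big(D^2+2D\sqrt{f_2}\big)\le\frac{h^2}2+h\sqrt{a_{12}}\le0.52h\le0.87v_{23}.$$
Consequently
$$W\ge2-a_{12}+\int_{B^c}(f_3-f_2)_+\ge2-a_{12}+0.13v_{23}.$$
By concavity of $V$, we have $v_{23}\ge V(s)\ge2s$. By (7.8), $a_{12}-a_0\le0.08s$. Thus $W\ge2-a_0$, which proves (7.7). ∎
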